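# The Exact Sobolev Error of Linearized Shallow Networks with General Random Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the worst-case Sobolev error of a linearized shallow tanh network whose inner parameters are sampled independently from a general distribution and multiplied by a large scale. Gaussian and uniform parameters are included. Suppose that the hyperplane $P=\{w\cdot x+b=0\}$ has a continuous positive density $p$, and that $\Omega\subset\mathbb R^d$ is convex or its boundary meets every hyperplane in a null set. With subexponential outer coefficients, the $H^r$-to-$H^s$ error of $n$ neurons is almost surely asymptotic to
$$\Gamma^{\frac{r-s}{d}}\,d_n,\qquad \Gamma=\sup_P\frac{|\Omega\cap P|}{|\Omega|\,p(P)},$$
where $d_n$ is the Kolmogorov width. Neither the scale nor the distribution of $|w|$ enters, and no deterministic parameters with the same limiting distribution do better. The only limiting distribution compatible with asymptotic optimality is the normalized Radon transform of the domain. The proof evaluates a random Gram determinant through an assignment problem between neurons and frequencies.

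## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Once inner parameters $(w_j,b_j)\in\mathbb R^d\times\mathbb R$ and a scale $R>0$ have been chosen, the shallow tanh networks with these parameters form the linear space
$$\mathcal L_n=\operatorname{span}\{\phi_1,\dots,\phi_n\},\qquad \phi_j(x)=\tanh\big(R(w_j\cdot x+b_j)\big).\tag{1.1}$$
In extreme learning machines and random feature methods [3, 6, 7], the parameters are independent samples, usually Gaussian or uniform on a cube. The benchmark for such a space is the Kolmogorov width $d_n\simeq n^{-(r-s)/d}$ of the unit ball of $H^r(\Omega)$ in $H^s(\Omega)$.

Several constructions attain the order of the widths. Mhaskar [14] uses weights that cluster at a point. Li, Mao and Xu [10] keep the parameters spread over fixed intervals, by combining quasi-Chebyshev biases with quasi-uniform directions through Petrushev's lifting theorem [19]. They treat the sphere in [11]. Fu and Wang [4] and Bi and Deng [2] use direction–offset grids with a growing scale. For independent directions and offsets with a common weight norm, [4] proves the order $(n/\log n)^{-(r-s)/d}$. Ming and Yu [15] establish spectral convergence of random feature methods and the ill-conditioning that accompanies it.

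These estimates have unspecified constants, so they cannot rank one parameter distribution against another. Thus [10] clusters the biases at the endpoints, [23] spreads the hyperplanes uniformly, and [7] anchors them at random points of the domain. The lack of theoretical guidance for this choice is noted in [13].

We compute the error for a general distribution. Let $p$ be the density of the hyperplane $\{w\cdot x+b=0\}$, and let $E_n$ be the worst-case error with subexponential outer coefficients. If $R\to\infty$ and $R\le n^{1/d}(\log n)^{-4}$, then, under mild conditions on $p$ and $\Omega$,
$$\lim_{n\to\infty}\frac{E_n}{d_n}=\Gamma^{\frac{r-s}{d}}\quad\text{almost surely},\qquad \Gamma=\sup_P\frac{|\Omega\cap P|}{|\Omega|\,p(P)}.\tag{1.2}$$
So $n$ random neurons do the work of an optimal space of dimension $n/\Gamma$, for all $0\le s<r$ at once. For example, $\Gamma=3\sqrt3/\pi$ for Gaussian parameters on the unit disc, and $\Gamma=6/\pi$ for uniform parameters on the square. The lower bound holds for arbitrary deterministic parameters, and this identifies the optimal distribution.

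The count behind (1.2) comes from sampling theory. Pairing a function with a neuron samples a smoothed Radon transform, whose local spectrum is the bow-tie region known in tomography [16, 20]. The constant $\Gamma$ compares $p$ with the Landau density [8] of that region, and our lower bound adapts Landau's dimension count.

The upper bound meets two obstacles. Independent points do not form stable sampling sets [1], and neurons with different $|w|$ sample different functions. We handle both through the logarithm of a regularized Gram determinant, which is the information gain of [21]. Jensen's formula evaluates it as an assignment problem in which the flattest neurons take the lowest frequencies. Euclidean invariance and concentration then turn this averaged information into an estimate at every hyperplane.

Section 2 collects definitions and tools. The theorems are stated in Section 3 and proved in Section 4. Section 5 discusses their scope, and the Appendix constructs the periodic model used in the proof.

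## 2. Preliminaries

We write $v_d$ for the volume of the unit ball, with $v_0=1$. Put $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The constants $c,C>0$, and those implied by $\simeq$, are independent of $n$ and $R$. Scalars are complex; for real targets one takes real parts.

The space $H^r(\Omega)$ carries the quotient norm induced by $\|f\|_{H^r(\mathbb R^d)}^2=(2\pi)^{-d}\int\langle\xi\rangle^{2r}|\hat f|^2$. For $0\le s<r$ set
$$E_n(B)=\sup_{\|f\|_{H^r(\Omega)}\le1}\ \inf_{\|a\|_1\le B}\Big\|f-\sum_{j=1}^na_j\phi_j\Big\|_{H^s(\Omega)},\qquad k_n=2\pi\Big(\frac{n}{v_d|\Omega|}\Big)^{1/d}.\tag{2.1}$$

Let $\mathcal P=(\mathbb S^{d-1}\times\mathbb R)/\pm$ be the space of hyperplanes $P=\{\theta\cdot x=t\}$. Let $dP$ be the image of $d\theta\,dt$, where $d\theta$ is the uniform probability measure. It is invariant under Euclidean motions. Near $\{x_d=0\}$ we use the coordinates $z=(u,t)\in\mathbb R^{d-1}\times\mathbb R$, in which
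$$\theta=\big(u,\sqrt{1-|u|^2}\big),\qquad dP=\frac{c_d\,dz}{\sqrt{1-|u|^2}}\ge c_d\,dz,\qquad c_d=\frac{2}{dv_d}.\tag{2.2}$$
We write $|K\cap P|$ for $(d-1)$-dimensional measure, which is counting measure if $d=1$. By Fubini's theorem,
$$\nu_\Omega=|\Omega|^{-1}|\Omega\cap P|\,dP$$
is a probability measure. It is the law of a hyperplane with uniform normal through a uniform point of $\Omega$.

Up to sign, a neuron is determined by $\omega=(P,\lambda)$, where $P$ is its hyperplane and $\lambda=|w|$. We write $\phi_\omega(x)=\tanh(R\lambda(\theta\cdot x-t))$.

**Definition 1 (Admissible distribution).** Suppose that one of the following holds:

(a) $(P,\lambda)$ has a lower semicontinuous density $q$ with respect to $dP\,d\lambda$, and $p(P)=\int q(P,\lambda)\,d\lambda$;

(b) $\lambda=1$, and $P$ has a lower semicontinuous density $p$.

The distribution of $(w,b)$ is *admissible* if, in addition, $p(P)>0$ for every $P$ meeting $\overline\Omega$.

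By Fatou's lemma, $p$ is lower semicontinuous in case (a) as well. Any lower semicontinuous density $\varpi$ on $\mathbb R^{d+1}$ falls under (a). We may take $\varpi$ even, and then
$$p(P)=dv_d\int_0^\infty\varpi(\lambda\theta,-\lambda t)\,\lambda^d\,d\lambda.\tag{2.3}$$

**Definition 2 (Redundancy).** For a measure $\nu$ on $\mathcal P$ of mass at most one, let $\Gamma(\nu)=\inf\{C:\nu_\Omega\le C\nu\}\in[1,\infty]$. For an admissible distribution put
$$\Gamma=\Gamma(p\,dP),\qquad \overline\Gamma=\sup_{P\cap\overline\Omega\ne\emptyset}\frac{|\overline\Omega\cap P|}{|\Omega|\,p(P)}.$$

We always have $\Gamma\le\overline\Gamma<\infty$. Suppose that $p$ is continuous on the hyperplanes meeting $\overline\Omega$. Since $P\mapsto|\Omega\cap P|$ is lower semicontinuous, $\Gamma$ is then the supremum in (1.2). Hence $\Gamma=\overline\Gamma$ if $|\partial\Omega\cap P|=0$ for all $P$. The same holds for convex $\Omega$, as one sees by contracting $\overline\Omega\cap P$ towards an interior point.

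We use two facts about tanh. It is holomorphic and bounded on $\Sigma=\{|\operatorname{Im}\zeta|\le1+|\operatorname{Re}\zeta|\}$. Also,
$$\text{the derivative of }\tanh\frac{\pi y}{2\tau}\text{ has Fourier transform }\frac{2\tau\rho}{\sinh\tau\rho}.\tag{2.4}$$

We also need Ehrenpreis cutoffs. Let $Q$ be a cube of side $\ell$, let $0<\eta<1$, and let $M\ge1$ be an integer. By [5, Theorem 1.4.2] there is $\chi_M\in C_c^\infty(Q)$ with $0\le\chi_M\le1$, equal to one on the concentric cube $(1-\eta)Q$, such that $|\partial_v^j\chi_M|\le(C_\eta M/\ell)^j$ for unit vectors $v$ and $j\le M$. If $|\partial_v^jG|\le G_0a^j$ on $Q$ for $j\le M$, then $M$ integrations by parts give
$$|\widehat{\chi_MG}(\zeta)|\le G_0|Q|\Big(\frac{C_\eta M/\ell+a}{|v\cdot\zeta|}\Big)^M.\tag{2.5}$$

The next lemma is a form of the classical two-constants theorem.

**Lemma 1.** Let $m\ge1$ and $\alpha,\varepsilon\in(0,1)$. The following holds for all sufficiently small $\beta>0$. Let $F$ be holomorphic on the unit polydisc of $\mathbb C^m$ with $|F|\le1$, and let $h>0$. If $|F|\le e^{-h}$ on a subset of $[-\beta,\beta]^m$ of relative measure at least $\alpha$, then $|F|\le e^{-(1-\varepsilon)h}$ on all of $[-\beta,\beta]^m$.

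*Proof.* Let $m=1$ and $E=\{y\in[-\beta,\beta]:|F(y)|\le e^{-h}\}$. The function
$$U(z)=\frac1{|E|}\int_E\log\Big|\frac{1-yz}{z-y}\Big|\,dy$$
is continuous on the closed disc, harmonic off $E$, and zero on the circle. It is at most $\log(2e/(\alpha\beta))$ everywhere, and at least $\log(1/(4\beta))$ on $[-\beta,\beta]$. The maximum principle gives $\log|F|\le-hU/\max U$, and the ratio of the two bounds tends to one as $\beta\to0$.

Let $m>1$. The fibres in the last variable that meet the given subset in relative measure at least $\alpha/2$ form a set of relative measure at least $\alpha/2$. Apply the case $m=1$ on these fibres. Then apply the case $m-1$ for each value of the last variable. ∎

### 2.1. Gram determinants with random points

Let $\psi$ map parameters into a Hilbert space, and let $T\ge1$. For a finite family $X$ of parameters with Gram matrix $G_X$, put
$$\mathcal I(X)=\log\det(I+TG_X),\qquad \Delta_X(\omega)=\mathcal I(X\cup\omega)-\mathcal I(X).$$
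The matrix $I+TG_X$ is the Gram matrix of the vectors $(\sqrt T\psi(\omega),e_\omega)$, with $e_\omega$ orthonormal. A ratio of consecutive Gram determinants is a squared distance, so
$$\Delta_X(\omega)=\log\Big(1+\min_a\Big\{T\Big\|\psi(\omega)-\sum_{\omega'\in X}a_{\omega'}\psi(\omega')\Big\|^2+\|a\|_2^2\Big\}\Big).\tag{2.6}$$
Thus $0\le\Delta_X(\omega)\le\log(1+T\|\psi(\omega)\|^2)$, and $\Delta_X$ decreases as $X$ grows. Adding the points of a family $Y$ one at a time gives
$$\sum_{\omega\in Y}\Delta_{(X\cup Y)\setminus\omega}(\omega)\le\mathcal I(X\cup Y)-\mathcal I(X)\le\sum_{\omega\in Y}\Delta_X(\omega).\tag{2.7}$$
When $\psi(\omega)=\phi_\omega\in L^2(K)$, we write $\mathcal I^K$ and $\Delta^K$. By (2.6), $\Delta^K$ increases with $K$.

The next lemma rests on the fact that the Mahler measure of a polynomial dominates its coefficients at the vertices of the Newton polytope; see [12, 18]. For the determinant below, every permutation is a vertex.

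**Lemma 2.** Let $e_1,\dots,e_m$ be distinct characters of a torus, and let $z_1,\dots,z_m$ be independent uniform points on it. For any complex numbers $W_{ij}$,
$$\mathbb E\log\big|\det\big(W_{ij}e_j(z_i)\big)\big|\ge\sum_i\log|W_{ii}|.$$

*Proof.* Rescale so that $e_j(z)=e^{\mathrm i\zeta_j\cdot z}$ with $\zeta_j\in\mathbb Z^d$. Replacing each $z_i$ by $z_i+\vartheta\zeta_i$ preserves the joint law. The determinant becomes a trigonometric polynomial in $\vartheta$, in which a permutation $\sigma$ contributes the frequency
$$\sum_i\zeta_i\cdot\zeta_{\sigma(i)}=\sum_i|\zeta_i|^2-\frac12\sum_i|\zeta_i-\zeta_{\sigma(i)}|^2.$$
Only the identity attains the top frequency, so the top coefficient has modulus $\prod_i|W_{ii}|$. Average over $\vartheta$ and apply Jensen's formula. ∎

Finally, let $Y$ be a Poisson process whose intensity $\Lambda$ has finite mass $|\Lambda|$. The Mecke formula [9, Theorem 4.1] states that
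$$\mathbb E\sum_{\omega\in Y}f(\omega,Y\setminus\omega)=\int\mathbb Ef(\omega,Y)\,d\Lambda(\omega)\qquad(f\ge0).$$
If adding one point changes a functional $D(Y)$ by at most $\delta$, then Wu's inequality [22, Proposition 3.1] gives
$$\mathbb P(D-\mathbb ED>y)\le\exp\Big(-\frac y{2\delta}\log\Big(1+\frac{y}{\delta|\Lambda|}\Big)\Big).\tag{2.8}$$

## 3. Main results

Our main theorem holds on every bounded domain, in every dimension $d\ge1$.

**Theorem 1.** Let $(w_j,b_j)$ be independent samples from an admissible distribution. Let the scale $R=R_n$ and the coefficient bound $B_n$ satisfy
$$R_n\to\infty,\qquad R_n\le\frac{n^{1/d}}{(\log n)^4},\qquad \frac{R_n\log B_n}{n^{1/d}}\to\infty,\qquad \frac{\log B_n}{n^{1/d}}\to0.\tag{3.1}$$
Then almost surely, for all $0\le s<r$,
$$\Gamma^{\frac{r-s}d}\le\liminf_{n\to\infty}k_n^{r-s}E_n(B_n)\le\limsup_{n\to\infty}k_n^{r-s}E_n(B_n)\le\overline\Gamma^{\frac{r-s}d}.$$
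The two ends coincide if $p$ is continuous on the hyperplanes meeting $\overline\Omega$, and either $\Omega$ is convex or $|\partial\Omega\cap P|=0$ for all $P$.

For instance, one may take $R_n=n^{1/d}(\log n)^{-4}$ and $B_n=\exp((\log n)^5)$. The upper bound comes from the following estimate for plane waves. It also applies to a fixed large $R$, and hence to parameters that stay in fixed intervals as in [10].

**Theorem 2.** Fix an admissible distribution, $0<\kappa_0<\overline\Gamma^{-1/d}$ and $s\ge0$. There are $R_0,c,C>0$ such that, if $n\ge3$ and $R_0\le R\le n^{1/d}(\log n)^{-4}$, the following holds with probability at least $1-n^{-2}$. For every $|\xi|\le\kappa_0k_n$ there is $a\in\mathbb C^n$ with
$$\Big\|e^{i\xi\cdot x}-\sum_ja_j\phi_j\Big\|_{H^s(\Omega)}\le e^{-cn^{1/d}/R},\qquad\|a\|_1\le e^{Cn^{1/d}/R}.$$

The lower bound needs neither randomness nor a restriction on the weights.

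**Theorem 3.** For each $n$, take any $n$ tanh neurons with nonzero weights, and let $\nu_n$ be the empirical probability measure of their hyperplanes. Suppose that $\log B_n=o(n^{1/d})$, and that $\nu_n\to\nu$ vaguely along a subsequence. Then, along that subsequence,
$$\liminf k_n^{r-s}E_n(B_n)\ge\Gamma(\nu)^{\frac{r-s}d}.$$
Moreover, $\liminf k_n^{r-s}d_n\ge1$.

Together these theorems determine how the parameters should be distributed.

**Corollary 1.** Suppose that $|\partial\Omega|=0$.

1. Let $D\supset\overline\Omega$ be bounded and open. Take $w$ standard Gaussian or uniform on $\mathbb S^{d-1}$, and $b=-w\cdot y$ with $y$ independent and uniform on $D$. Then $\overline\Gamma\le|D|/|\Omega|$, which can be arbitrarily close to one.
2. The widths satisfy the Weyl asymptotics $d_n\sim k_n^{-(r-s)}$.
3. If any sequence of tanh networks satisfies $E_n(B_n)/d_n\to1$ for one pair $s<r$, with $\log B_n=o(n^{1/d})$, then $\nu_n\to\nu_\Omega$ weakly.

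*Proof.* In part 1, $p(P)=|D\cap P|/|D|$. This is lower semicontinuous, positive when $P$ meets $\overline\Omega$, and at least $|\overline\Omega\cap P|/|D|$. Part 2 follows from part 1 and Theorems 1 and 3. In part 3, every vague limit point $\nu$ has mass at most one, and $\nu\ge\nu_\Omega$ by Theorem 3. Hence $\nu=\nu_\Omega$. ∎

For a product of a direction set and a bias set, $|t|$ is independent of the normal. Under $\nu_\Omega$, the largest value of $|t|$ given $\theta$ is $\sup_\Omega|\theta\cdot x|$, which is not constant for a polytope with $d\ge2$. On such domains, product sets cannot be asymptotically optimal with subexponential coefficients, at any scale.

We next evaluate the constant for the usual choices.

**Corollary 2.** In each of the following cases $\Gamma=\overline\Gamma$.

1. For standard Gaussian $(w,b)$ on the unit ball,
$$\Gamma=\frac{2\pi v_{d-1}^2}{d\,v_d^2}\Big(1-\frac1d\Big)^{\frac{d-1}2}\Big(1+\frac1d\Big)^{\frac{d+1}2}.$$
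This equals $\pi$, $3\sqrt3/\pi$ and $4\pi/9$ for $d=1,2,3$, and tends to $1$ as $d\to\infty$.
2. For $(w,b)$ uniform on $(-1,1)^{d+1}$ and $\Omega=(-1,1)^d$, we have $\Gamma=2$ if $d=1$ and $\Gamma=6/\pi$ if $d=2$.
3. On the unit ball, take $w$ uniform on $\mathbb S^{d-1}$ and an independent $b\in(-b_0,b_0)$, where $b_0>1$. Then $\Gamma=2b_0v_{d-1}/v_d$ for uniform $b$, and $\Gamma=\pi b_0v_{d-1}/v_d$ for Chebyshev (arcsine) $b$.

*Proof.* On the ball, $\nu_\Omega$ has density $(v_{d-1}/v_d)(1-t^2)^{(d-1)/2}$. In case 1, (2.3) gives $p=\frac{dv_d}{2\pi v_{d-1}}(1+t^2)^{-(d+1)/2}$, and the ratio is largest at $t^2=1/d$. In case 3 it is largest at $t=0$.

In case 2, (2.3) gives
$$p=\frac{dv_d}{2^{d+1}(d+1)}\max(|\theta|_\infty,|t|)^{-d-1}.$$
For $d=1$ this equals $1/4$ on $[-1,1]$. For $d=2$, the ratio is $3/\pi$ times the product $|\Omega\cap P|\max(|\theta|_\infty,|t|)^3$. We may assume $\theta_1\ge\theta_2\ge0$. For $|t|\le\theta_1$ the product is at most $2\theta_1^2$, and it equals $2$ when $\theta=e_1$ and $t=0$. For $|t|>\theta_1$ it equals $|t|^3(\theta_1+\theta_2-|t|)_+/(\theta_1\theta_2)$, which is at most $1$. ∎

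The same constant bounds from below the proportion of Galerkin eigenvalues that are accurate.

**Corollary 3.** Let $\Omega$ be Lipschitz, with Neumann eigenvalues $0=\Lambda_1<\Lambda_2\le\cdots$. Let $\Lambda_{j,n}$ be the Rayleigh–Ritz values in the space $\mathcal L_n$ of Theorem 1. For every $0<\vartheta<1/\overline\Gamma$, almost surely
$$\max_{2\le j\le\vartheta n}\Lambda_{j,n}/\Lambda_j\to1.$$

## 4. Proofs of the main results

We first show that the sampled neurons approximate all neurons of a suitable weight norm near a given hyperplane, with an explicit exponent. Deconvolution then gives Theorem 2. Theorem 3 follows from a dimension count, and Theorem 1 combines the two.

In Sections 4.1 and 4.2 and the Appendix, we assume $n\ge3$ and
$$L:=n^{1/d}/R\ge(\log n)^4.$$
The symbol $o(\cdot)$ and the words "large $R$" refer to $R\to\infty$, uniformly in such $n$. In particular, $\log n=o(L)$.

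### 4.1. Approximation near a hyperplane

Fix a compact set $K$, a number $\kappa>0$, and a hyperplane $P_0$ with
$$\kappa^d|K\cap P_0|<|\Omega|\,p(P_0).\tag{4.1}$$
Put $k=\kappa k_n$. After a Euclidean motion, $P_0=\{x_d=0\}$.

By lower semicontinuity there are a neighborhood $U_0$ of $P_0$, a compact neighborhood $K'$ of $K$, a number $\varepsilon_0>0$, and a finite measure $\gamma$ on $(0,\infty)$ such that
$$\text{law of }(P,\lambda)\ \ge\ (1+3\varepsilon_0)\,dP|_{U_0}\otimes\gamma,\qquad \kappa^d|K'\cap P_0|<|\Omega|\,|\gamma|.\tag{4.2}$$
In case (b), $\gamma$ is a point mass. In case (a), we take its density to be a step function on finitely many disjoint compact intervals, lying strictly below $q(P_0,\cdot)$ on them.

Let $\lambda_1\le\lambda_0$ be the extreme points of $\operatorname{supp}\gamma$, and set
$$\tau(\lambda)=\frac{\pi}{2R\lambda},\qquad\tau_0=\tau(\lambda_0),\qquad T=e^{2\tau(\lambda_1)k},\qquad h=\log T-2\tau_0k\ge0,\qquad\ell=\frac{(\log R)^2}R.$$
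Note that $\log T\simeq\tau_0k\simeq L$. The next lemma, proved in the Appendix, replaces the neurons near $P_0$ by a periodic model.

**Lemma 3.** There is $\gamma_*<|\gamma|$ such that the following holds for each $\eta\in(0,1)$ and large $R$, with constants depending on $\eta$. There are a box $Q$ centered at $z=0$, with sides between $c\ell$ and $\ell$, a set $\Xi$ of at most $n^C$ frequencies $(\zeta',\rho)$ of the torus $Q$, and numbers $W(\lambda,\rho)$ with the properties below. Here
$$N=c_dn|Q|,\qquad \psi_0(z,\lambda)=\big(W(\lambda,\rho)\,e^{i(\zeta'\cdot u-\rho t)}\big)_{(\zeta',\rho)\in\Xi}\in\ell^2(\Xi).$$

(i) $n^{-1}\le|W(\lambda,\rho)|\,e^{\tau(\lambda)|\rho|}\le C$ for $\lambda\in[\lambda_1,\lambda_0]$.

(ii) At most $\gamma_*N$ elements of $\Xi$ have $|\rho|\le k$.

(iii) For $\omega\in(1-\eta)Q\times[\lambda_1,\lambda_0]$,
$$\|\phi_\omega-J\psi_0(\omega)-\psi_1(\omega)\|_{L^2(K')}\le T^{-1/2}.$$
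Here $J:\ell^2(\Xi)\to L^2(K')$ is linear with $\|J\|\le n^C$. The map $\psi_1$ is continuous, is bounded by $C$, and takes values in a subspace of $L^2(K')$ of dimension at most $CL^d\log R$.

Since $N\simeq L^d(\log R)^{2d}$, the dimension in (iii) is $o(N)$. We now estimate the expected increment at a given hyperplane.

**Lemma 4.** There are a neighborhood $U_1$ of $P_0$ and a constant $C_0$ with the following property. Let $\varepsilon>0$, let $\gamma'\neq0$ be a finite measure on $[\lambda_1,\lambda_0]$, and let $Z$ be a Poisson process with intensity $n\,dP\otimes(\gamma+\gamma')$. Let $Z_P$ consist of its points whose hyperplanes lie within $C_0\ell$ of $P$. Then, for large $R$ and all $P\in U_1$,
$$\frac1{|\gamma'|}\int\mathbb E\,\Delta^K_{Z_P}(P,\lambda)\,d\gamma'(\lambda)\le h+2\varepsilon\tau_0k.\tag{4.3}$$

*Proof.* We apply Lemma 3 with a number $\eta$ that is fixed in Step 3. Let $\mathcal I_0$ be the functional of Section 2.1 for $\psi_0$, which is defined on all of $Q\times[\lambda_1,\lambda_0]$.

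**Step 1. An assignment problem.** An *assignment* of a finite family $X$ is an injective map $\omega\mapsto(\zeta'_\omega,\rho_\omega)$ from a subfamily of $X$ into $\Xi$. Its value is
$$\sum_\omega\big(\log T-2\tau_\omega|\rho_\omega|\big),$$
where $\tau_\omega=\tau(\lambda)$ for $\omega=(z,\lambda)$. Let $\mathcal A(X)$ be the largest value. It does not depend on the positions $z$.

Let $V$ be the matrix with rows $\psi_0(\omega)$, $\omega\in X$. By the Cauchy–Binet formula, $e^{\mathcal I_0(X)}$ is the sum of $T^j|\det V'|^2$ over all $j\ge0$ and all $j\times j$ submatrices $V'$. There are at most $(1+|\Xi|)^{|X|}$ assignments. Expanding the determinants and using (i) gives
$$\mathcal I_0(X)\le\mathcal A(X)+C|X|\log n.\tag{4.4}$$
Now fix the $\lambda$'s and let the positions be independent and uniform on $Q$. Keep only the submatrix of an optimal assignment. Lemma 2 and (i) give
$$\mathbb E\,\mathcal I_0(X)\ge\mathcal A(X)-2|X|\log n.\tag{4.5}$$

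**Step 2. The value of one more neuron.** Adding a point increases $\mathcal A$ by at most $\log T$. We claim that
$$\mathcal A(X\cup\omega)-\mathcal A(X)\le h\qquad\text{if }|X|\ge\gamma_*N.\tag{4.6}$$
Take an optimal assignment of $X\cup\omega$. If $\omega$ is unassigned or $|\rho_\omega|>k$, deleting $\omega$ loses at most $h$.

Otherwise, by (ii), some $\omega'\in X$ is unassigned or has $|\rho_{\omega'}|>k$. In either case it contributes at most $\log T-2\tau_{\omega'}k$, because this number is nonnegative. Delete $\omega$ and give its frequency to $\omega'$. The loss is at most
$$\log T-2\tau_\omega|\rho_\omega|-2\tau_{\omega'}(k-|\rho_\omega|)\le\log T-2\tau_0k=h.$$

**Step 3. Return to the neurons.** Let $X$ and $Y$ be independent Poisson processes on $Q\times[\lambda_1,\lambda_0]$ with intensities $c_dn\,dz\otimes\gamma$ and $c_dn\,dz\otimes\gamma'$. Since $\mathbb E|X|=|\gamma|N$, we have $|X|\ge\gamma_*N$ with probability $1-o(1)$. By (4.4)–(4.6),
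$$\mathbb E[\mathcal I_0(X\cup Y)-\mathcal I_0(X)]\le|\gamma'|Nh+o(NL).$$

Let $X'$ and $Y'$ be the parts of $X$ and $Y$ over $(1-\eta)Q$. Let $\mathcal I$ and $\Delta$ refer to $\psi=(\psi_0,\psi_1)$. Passing from $\psi_0$ to $\psi$ adds a positive semidefinite matrix of rank $o(N)$ to the Gram matrix. Hence, for any family $S$ over $(1-\eta)Q$,
$$\mathcal I_0(S)\le\mathcal I(S)\le\mathcal I_0(S)+o(N)\log(1+CT|S|).$$
Also $\mathbb E|X\setminus X'|\le d\eta|\gamma|N$, and each point changes $\mathcal I_0$ by at most $\log T+C\log n$. Therefore
$$\mathbb E[\mathcal I(X'\cup Y')-\mathcal I(X')]\le|\gamma'|Nh+d\eta|\gamma|N\log T+o(NL).$$
By (2.7) and the Mecke formula, the left side is at least $(1-\eta)^d|\gamma'|N$ times the average of $\mathbb E\Delta_{X'\cup Y'}$ with respect to $dz|_{(1-\eta)Q}\otimes\gamma'$. Fix $\eta$ so small that this average is at most $h+\varepsilon\tau_0k$ for large $R$.

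By (iii), the residual in (2.6) for the true neurons in $L^2(K')$ is at most $n^C$ times the residual for $\psi$, plus $T^{-1/2}(1+\|a\|_1)$. Consequently
$$\Delta^{K'}_{X'\cup Y'}\le\Delta_{X'\cup Y'}+C\log n+\log(1+|X'\cup Y'|).$$
The extra terms have expectation $o(L)$. So there is a deterministic hyperplane $P_1\in(1-\eta)Q$ with
$$\frac1{|\gamma'|}\int\mathbb E\,\Delta^{K'}_{X'\cup Y'}(P_1,\lambda)\,d\gamma'(\lambda)\le h+2\varepsilon\tau_0k.$$

**Step 4. From one hyperplane to all.** Let $U_1$ be small and $R$ large. For $P\in U_1$ there is a Euclidean motion $g$ with $gP_1=P$, so close to the identity that $K\subset gK'$. Moreover, $gQ$ lies within $C_0\ell$ of $P$. By (2.2) and the invariance of $dP$, the process $g(X'\cup Y')$ can be realized as a subset of $Z_P$. Then
$$\Delta^K_{Z_P}(P,\lambda)\le\Delta^{gK'}_{g(X'\cup Y')}(gP_1,\lambda)=\Delta^{K'}_{X'\cup Y'}(P_1,\lambda),$$
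which proves (4.3). ∎

For $\mu\in L^2(K)$ put $F_\mu(\omega)=\int_K\mu\,\phi_\omega$. Let $\omega_1,\dots,\omega_n$ be the sampled parameters.

**Lemma 5.** Let $0<\varepsilon<1/4$. There are a neighborhood $U$ of $P_0$ and constants $A,c,C$ such that, for large $R$, the following holds with probability at least $1-e^{-c(\log n)^2}$. Whenever
$$\|\mu\|_{L^2(K)}\le1,\qquad\max_j|F_\mu(\omega_j)|\le e^{-AL},\tag{4.7}$$
we have $|F_\mu(P,\lambda_0)|\le Ce^{-(1-4\varepsilon)\tau_0k}$ for all $P\in U$.

*Proof.* **Step 1. Cells.** Take a small $U$ whose closure lies in the interior of $U_0\cap U_1$. Consider polydiscs centered at real points $(z,\lambda)$, with $z$ near $U$ and $\lambda\in[\lambda_1,\lambda_0]$, of radii $c_0/R$ in $z$ and $c_0$ in $\lambda$. For small $c_0$, the argument $R\lambda(\theta\cdot x-t)$ stays in $\Sigma$ on these polydiscs for all $x\in K$. So $F_\mu$ is holomorphic there and bounded by $C$.

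Take $\beta$ from Lemma 1 for $\varepsilon$ and $\alpha=\varepsilon\lambda_1/\lambda_0$. In case (a), let $I=[\lambda_0-2\beta c_0,\lambda_0]$, with $\beta$ so small that $\gamma$ has constant density on $I$. In case (b), let $I=\{1\}$ and ignore the variable $\lambda$. Put $\gamma'=\varepsilon_0\gamma|_I$. Cover $U$ by $O(R^d)$ cubes of side $2\beta c_0/R$, and fix one of them, $\mathcal Q$.

Let $X$ be the part of the process $Z$ of Lemma 4 within $C_0\ell$ of $\mathcal Q$. Let $Y$ be an independent Poisson process on $\mathcal Q\times I$ with intensity $c_dn\,dz\otimes\gamma'$. Then
$$m:=\mathbb E|Y|\simeq L^d,\qquad\mathbb E|X|\simeq L^d(\log R)^{2d}.$$
By (4.2), their total intensity is at most $n(1+2\varepsilon_0)/(1+3\varepsilon_0)$ times the law of $(P,\lambda)$. Poissonization and thinning therefore realize $X\cup Y$ inside $\{\omega_1,\dots,\omega_n\}$, except with probability $e^{-cn}$.

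**Step 2. Concentration.** Put $D=\mathcal I^K(X\cup Y)-\mathcal I^K(X)$. By (2.7) and Lemma 4, $\mathbb ED\le m(h+2\varepsilon\tau_0k)$. Adding a point to $X$ or to $Y$ changes $D$ by at most $CL$. By (2.8),
$$D\le m(h+3\varepsilon\tau_0k)$$
except with probability $\exp(-cL^d/(\log R)^{2d})\le e^{-c(\log n)^2}$.

Write $Y$ as the first $|Y|$ terms of a sequence $y_1,y_2,\dots$ of independent uniform points of $\mathcal Q\times I$. We have $|Y|\ge m':=\lfloor m-m^{3/4}\rfloor$ except with probability $e^{-c\sqrt m}$. Consider the increments
$$\Delta^K_{X\cup\{y_1,\dots,y_{i-1}\}}(y_i),\qquad i\le m'.$$
They lie in $[0,CL]$. When $|Y|\ge m'$, their sum is at most $D$, and the conditional mean of each, given $X,y_1,\dots,y_{i-1}$, is at least the average of $\Delta^K_{X\cup Y}$ over $\mathcal Q\times I$. By Azuma's inequality, this average is at most $h+4\varepsilon\tau_0k$, except with total probability $e^{-c(\log n)^2}$.

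The same bound then holds with the whole sample in place of $X\cup Y$. By a union bound, it holds for all the cubes at once.

**Step 3. Pointwise bounds.** Since $\Delta^K\ge0$, Markov's inequality shows that the increment for the whole sample is at most $h+6\varepsilon\tau_0k$ on a subset of $\mathcal Q\times I$ of relative measure at least $2\varepsilon\tau_0k/\log T=\alpha$.

Choose $A$ so large that (4.7) implies $T\sum_j|F_\mu(\omega_j)|^2\le1$. Pairing $\mu$ with the minimizer in (2.6) gives $T|F_\mu|^2\le2e^{\Delta^K}$. On the subset just found, we therefore have
$$|F_\mu|\le\sqrt2\,e^{-(1-3\varepsilon)\tau_0k}.$$
Lemma 1 now gives the asserted bound on all of $\mathcal Q\times I$, and in particular at $\lambda=\lambda_0$. ∎

### 4.2. Proof of Theorem 2

Choose $\kappa_0<\kappa<\overline\Gamma^{-1/d}$, and $\varepsilon>0$ with $(1-5\varepsilon)\kappa\ge\kappa_0$. Let $K$ be the closed $\delta$-neighborhood of $\Omega$.

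For small $\delta$, (4.1) holds at every hyperplane meeting $K$. Otherwise there would be $\delta_i\to0$ and violating hyperplanes $P_i\to P$, with $P$ meeting $\overline\Omega$. Moving $P_i$ onto $P$ by motions that tend to the identity shows that $\limsup|K_i\cap P_i|\le|\overline\Omega\cap P|$. Since $\liminf p(P_i)\ge p(P)$, this contradicts $\kappa^d\overline\Gamma<1$.

Cover the compact set of hyperplanes meeting $K$ by finitely many open neighborhoods from Lemma 5, each with its own $\lambda_0$. Let $A$ be the largest of their constants. For large $R$, all the conclusions hold with probability at least $1-n^{-2}$. There is $\delta'>0$ such that, whenever $\operatorname{dist}(t_0,\theta\cdot K)\le\delta'$, the hyperplanes $(\theta,t)$ with $|t-t_0|\le\delta'$ lie in a single one of these neighborhoods.

Let $\mu$ satisfy (4.7), and write $\xi=\rho\theta$ with $0\le\rho\le(1-5\varepsilon)k$. For a large constant $A'$, put
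$$g(y)=e^{i\rho y-A'L(y-t_0)^2}.$$
For every $\tau>0$,
$$g(y)=\frac i{4\tau}\int_{\mathbb R}\tanh\frac{\pi(y-t)}{2\tau}\,\big[g(t-i\tau)-g(t+i\tau)\big]\,dt.\tag{4.8}$$
Indeed, the bracket has Fourier transform $2\sinh(\tau\,\cdot)\,\hat g$. By (2.4) the two sides have the same derivative, and both vanish at infinity.

Suppose that $\operatorname{dist}(t_0,\theta\cdot K)\le\delta'$, and use (4.8) with the $\tau_0$ of the corresponding neighborhood. We have $|F_\mu|\le C$ for all real parameters, and
$$|g(t\pm i\tau_0)|\le e^{\tau_0\rho+A'L\tau_0^2}\,e^{-A'L(t-t_0)^2}.$$
Splitting the integral at $|t-t_0|=\delta'$ gives
$$\Big|\int_K\mu(x)\,g(\theta\cdot x)\,dx\Big|\le CR\,e^{(1-5\varepsilon)\tau_0k+o(L)}\big(e^{-(1-4\varepsilon)\tau_0k}+e^{-A'L\delta'^2}\big)\le e^{-cL},$$
provided $A'L\delta'^2\ge\tau_0k$ for each neighborhood and $R$ is large. For the remaining $t_0$, the left side is at most $C\exp(-A'L\operatorname{dist}(t_0,\theta\cdot K)^2)$.

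The integral of $g(y)$ over $t_0\in\mathbb R$ is $\sqrt{\pi/(A'L)}\,e^{i\rho y}$. Integrating the two bounds, and decreasing $c$, we obtain
$$\Big|\int_K\mu(x)\,e^{i\xi\cdot x}dx\Big|\le e^{-cL}.$$

The functions $\mu$ in (4.7) form the dual unit ball of the norm
$$f\mapsto\min_a\Big\{\Big\|f-\sum_ja_j\phi_j\Big\|_{L^2(K)}+e^{-AL}\|a\|_1\Big\}.$$
By the Hahn–Banach theorem, $e^{i\xi\cdot x}=\sum_ja_j\phi_j+f_0$ with $\|f_0\|_{L^2(K)}\le e^{-cL}$ and $\|a\|_1\le e^{AL}$.

Finally, fix a smooth $\chi$ supported in $K$ and equal to one on $\Omega$. For each integer $M$, we have $\|\chi f_0\|_{H^M(\mathbb R^d)}\le C_Mn^Me^{AL}$. Choose $M\ge1$ with $s/M\le\min\{1/4,c/(4A)\}$. Interpolation between $L^2$ and $H^M$ gives $\|\chi f_0\|_{H^s(\mathbb R^d)}\le Cn^se^{-cL/2}$, which is at most $e^{-cL/4}$ for large $R$. ∎

### 4.3. Proof of Theorem 3

We construct test functions that are nearly orthogonal to every neuron whose hyperplane lies outside a given set.

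**Lemma 6.** Let $U\subset\mathcal P$ be open and $\varepsilon>0$. There is $c>0$ such that, for large $k$, there is a space $\mathcal W_k\subset C_c^\infty(\Omega)$ with
$$\dim\mathcal W_k\ge(\nu_\Omega(U)-\varepsilon)\,v_d|\Omega|\,(k/2\pi)^d,$$
in which every $\mu$ with $\|\mu\|_{L^2}=1$ satisfies
$$\int_{|\xi|>k}\langle\xi\rangle^2|\hat\mu|^2\le e^{-2ck},\qquad\Big|\int\mu(x)\tanh(w\cdot x+b)\,dx\Big|\le e^{-ck}.\tag{4.9}$$
The second bound holds for all $w\ne0$ and $b$ whose hyperplane is not in $U$.

*Proof.* Let $\mathcal O$ be the set of $(x,\xi)$ with $x\in\Omega$ and $0<|\xi|<1$ such that the hyperplane through $x$ normal to $\xi$ belongs to $U$. It is open and has measure $v_d|\Omega|\nu_\Omega(U)$.

Choose finitely many closed cubes $Q_i$ of equal side with disjoint interiors, and finite unions $S_i$ of closed cubes, such that the sets $Q_i\times S_i\subset\mathcal O$ fill all but an arbitrarily small part of $\mathcal O$. Let $\chi_i$ be the cutoff of order $M=\lfloor c_1k\rfloor$ for $Q_i$, and let $\ell'$ be the side of $(1-\eta)Q_i$. Put
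$$\mathcal W_k=\operatorname{span}\big\{\chi_i(x)e^{ik\xi\cdot x}:\ \xi\in S_i,\ k\xi\in(2\pi/\ell')\mathbb Z^d\big\}.$$
These functions are orthogonal on $\bigcup_i(1-\eta)Q_i$. Hence they are independent, and the coefficients of a unit vector have $\ell^1$ norm at most $Ck^{d/2}$. For small $\eta$, counting lattice points gives the dimension. It remains to prove exponential bounds for a single spanning function.

By compactness there is $\delta>0$ such that $\delta\le|\xi|\le1-\delta$ on each $S_i$, and such that for every $\xi\in S_i$ and every $P\notin U$ with normal $\theta$,
$$\operatorname{dist}(\xi,\mathbb R\theta)\ge\delta\qquad\text{or}\qquad\operatorname{dist}(Q_i,P)\ge\delta.$$
The first bound in (4.9) follows from (2.5) with $G=1$, if $c_1$ is small.

For the second, let $G$ be the neuron. In the first alternative, choose $v\perp\theta$ with $|v\cdot\xi|\ge\delta$, so that $\partial_vG=0$. In the second, take $v=\xi/|\xi|$. On complex discs of radius $\delta/2$ about points of $Q_i$, the argument of tanh stays in $\Sigma$, whatever the size of $w$. Cauchy's estimate gives $|\partial_v^jG|\le C(2M/\delta)^j$ for $j\le M$. In both cases (2.5) is at most $Ce^{-M}$ for small $c_1$. ∎

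*Proof of Theorem 3.* Let $0<C_1<\Gamma(\nu)$. By regularity there is a bounded open set $U$ with $\nu_\Omega(U)>C_1\nu(\overline U)$. Put $k=C_1^{-1/d}k_n$. For small $\varepsilon$ and large $n$ in the subsequence,
$$\dim\mathcal W_k\ge(\nu_\Omega(U)-\varepsilon)\,n/C_1>n\,\nu_n(U).$$
So some unit vector $\mu\in\mathcal W_k$ annihilates all the neurons whose hyperplanes lie in $U$. By (4.9), every network $g$ with $\|a\|_1\le B_n$ satisfies $|\int\mu g|\le B_ne^{-ck}\le e^{-ck/2}$.

Choose $f$ with $\|f\|_{H^r(\mathbb R^d)}=1$ and $\int\mu f=\|\mu\|_{H^{-r}(\mathbb R^d)}$. Since $\mu$ is supported in $\Omega$,
$$\|f-g\|_{H^s(\Omega)}\ge\frac{\|\mu\|_{H^{-r}}-e^{-ck/2}}{\|\mu\|_{H^{-s}}}.$$
By (4.9), $\|\mu\|_{H^{-r}}\ge\frac12\langle k\rangle^{-r}$ and $\|\mu\|_{H^{-s}}\le\langle k\rangle^{r-s}\|\mu\|_{H^{-r}}+e^{-ck}$. Thus $E_n(B_n)\ge(1-o(1))k^{-(r-s)}$. Let $C_1\uparrow\Gamma(\nu)$.

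For the widths, take $U=\mathcal P$ and $C_1<1$. Then $\dim\mathcal W_k>n$, so $\mu$ can be chosen to annihilate any given $n$-dimensional space. The same estimate applies. ∎

### 4.4. Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* Almost surely $\nu_n\to p\,dP$ weakly, so Theorem 3 gives the lower bound.

By the Borel–Cantelli lemma, almost surely the conclusion of Theorem 2 holds for all large $n$, for each rational $\kappa_0<\overline\Gamma^{-1/d}$ and each integer order. Put $k=\kappa_0k_n$. Extend a function in the unit ball of $H^r(\Omega)$ to $f\in H^r(\mathbb R^d)$ with the same norm, and let $f_k$ be its Fourier truncation to $|\xi|\le k$. Then
$$\|f-f_k\|_{H^s(\mathbb R^d)}\le k^{-(r-s)},\qquad\int_{|\xi|\le k}|\hat f|\le Ck^{d/2}.$$
Since $f_k$ is a superposition of plane waves, Theorem 2 and convexity give a network within $Ck^{d/2}e^{-cL}$ of $f_k$ in $H^s(\Omega)$, with $\|a\|_1\le Ck^{d/2}e^{CL}$. By (3.1), this error is smaller than every power of $1/n$, and $\|a\|_1\le B_n$ for large $n$. Let $\kappa_0\uparrow\overline\Gamma^{-1/d}$. The last assertion of the theorem was shown after Definition 2. ∎

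*Proof of Corollary 3.* By the min–max principle, $\Lambda_{j,n}\ge\Lambda_j$. For fixed $j$, convergence follows from Theorem 1 and the density of $H^2(\Omega)$ in $H^1(\Omega)$.

Fix a small $\varepsilon>0$ with $(1+\varepsilon)\vartheta^{1/d}<\overline\Gamma^{-1/d}$. For $j_0\le j\le\vartheta n$, with $j_0$ large, take $k=(1+\varepsilon)k_j$ and $U=\mathcal P$ in Lemma 6, so that $\dim\mathcal W_k\ge j$. By (4.9) and Theorem 2, for large $n$ every unit vector $\mu\in\mathcal W_k$ has $\|\nabla\mu\|_{L^2}\le k+\varepsilon$ and lies within $\varepsilon$ of $\mathcal L_n$ in $H^1(\Omega)$. Projecting $\mathcal W_k$ onto $\mathcal L_n$ gives
$$\Lambda_{j,n}\le\Big(\frac{k+2\varepsilon}{1-\varepsilon}\Big)^2.$$
Weyl's law $\Lambda_j\sim k_j^2$ holds for the Neumann problem on bounded Lipschitz domains [17]. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## 5. Conclusion

At large scales, the Sobolev error of a random linearized tanh network depends to leading order only on the distribution of its hyperplanes. It is governed by the hyperplane whose density is smallest relative to the section that it cuts from the domain. Independent sampling loses nothing against a deterministic design with the same limiting distribution. Anchoring the neurons at uniform points of a slight enlargement of the domain is asymptotically optimal as the enlargement shrinks. On a ball with $d\ge2$, the optimal offsets thin out towards the endpoints, where Chebyshev points cluster.

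The exact constant concerns tanh, restriction norms, and subexponential coefficients. For unrestricted coefficients, our results only place the ratio to the width asymptotically between $1$ and $\overline\Gamma^{(r-s)/d}$. The constant at a fixed scale remains undetermined. Our coefficient bound is at best quasi-polynomial, whereas that of [4] is polynomial, and we do not know whether (1.2) persists up to the scale used there.

## 6. Appendix: The periodic model

We prove Lemma 3. Let $\varrho=\sup_{K'}|x|$, and put
$$\ell'=\frac{\eta\ell}{8d(2\varrho+d)},\qquad Q=[-\ell'/2,\ell'/2]^{d-1}\times[-\ell/2,\ell/2].$$
For $z\in(1-\eta)Q$ and $x\in\mathbb C^d$ with $|x|\le2\varrho+d$, we then have
$$|\theta\cdot x-x_d|\le\eta\ell/8,\qquad|t|\le(1-\eta)\ell/2.\tag{6.1}$$
Write $y=\theta\cdot x-t$ and $\tau=\tau(\lambda)$.

**Step 1. Periodization in the offset.** Apply Poisson summation to the derivative in (2.4), and integrate from $0$ to $y$. This gives
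$$\tanh(R\lambda y)=\sum_{\rho\in(2\pi/\ell)\mathbb Z\setminus0}W(\lambda,\rho)\,e^{i\rho y}+g_\lambda(y),\qquad W(\lambda,\rho)=\frac{2\tau}{i\ell\sinh\tau\rho},\tag{6.2}$$
where
$$g_\lambda(y)=\frac{2y}\ell-\sum_{j\ge1}\big[\tanh R\lambda(y+j\ell)+\tanh R\lambda(y-j\ell)\big].$$
Property (i) follows from $\tau/\ell\simeq(\log R)^{-2}$ and $|\rho|\ge2\pi/\ell$. Since $R\ell\to\infty$, for large $R$ the function $g_\lambda$ is holomorphic and uniformly bounded on the disc $|y|\le(1-\eta/4)\ell$.

**Step 2. The part of small rank.** Define $f_\omega(x)=g_\lambda(y)$ for $|x_d|\le\ell/2$, and $f_\omega(x)=\tanh(R\lambda y)$ otherwise. For $x^0\in K'$, consider the polydisc about $x^0$ with radii $1$ in the first $d-1$ variables and $\frac\eta8\max(\ell,|x_d^0|)$ in the last.

By (6.1), on this polydisc $|y|\le(1-\eta/4)\ell$ if $|x^0_d|\le\ell/2$, and $|\operatorname{Re}y|\ge\eta\ell/4$ otherwise. So the formula that defines $f_\omega$ at $x^0$ is holomorphic and uniformly bounded on the polydisc.

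Using dyadic ranges of $|x_d|$, partition $K'$ into $O(\log R)$ pieces. We arrange that each piece uses a single formula for $f_\omega$ and lies in the half-size polydisc about one of its points. On each piece, replace $f_\omega$ by its Taylor polynomial of degree $\lceil CL\rceil$ in each variable. For large $C$, the resulting function $\psi_1(\omega)$ is within $\frac13T^{-1/2}$ of $f_\omega$ in $L^2(K')$. It is bounded, depends continuously on $\omega$, and lies in a fixed space of dimension $O(L^d\log R)$.

**Step 3. Expansion in the direction.** It remains to treat the series in (6.2) for $x=(x',x_d)\in K'$ with $|x_d|\le\ell/2$. By (i), the terms with $|\rho|>A_1k$ contribute at most $\frac13T^{-1/2}$ if $A_1$ is large. For the other terms, write
$$e^{i\rho\theta\cdot x}=e^{i\rho x'\cdot u}G(u),\qquad G(u)=e^{i\rho x_d\sqrt{1-u\cdot u}}.$$
On complex discs of radius $\ell$ about points of $[-\ell'/2,\ell'/2]^{d-1}$, we have $|G|\le e^{Ck\ell^3}\le e^L$. Hence $|\partial_v^jG|\le e^L(M/\ell)^j$ for $j\le M$.

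Take $M=\lceil A_2L\rceil$, and expand $\chi_M(u)e^{i\rho\theta\cdot x}$ in a Fourier series on this cube. The coefficients $c_{\zeta',\rho}(x)$ have modulus at most one, and by (2.5)
$$|c_{\zeta',\rho}(x)|\le e^L\Big(\frac{CM/\ell}{|\zeta'-\rho x'|}\Big)^M.$$
Here $M/\ell=o(k)$. For any fixed $\delta>0$ and large $R$, the moduli of the coefficients with $|\zeta'-\rho x'|>\delta k$ therefore sum to at most $n^Ce^{L-M}$. For large $A_2$, their total contribution is at most $\frac13T^{-1/2}$. If $d=1$, there is no variable $u$, and the only coefficient is $e^{i\rho x}$.

Let $\Xi$ consist of the frequencies $(\zeta',\rho)$ of $Q$ with $0<|\rho|\le A_1k$ such that $|\zeta'-\rho x'|\le\delta k$ for some $x\in K'$ with $|x_d|\le\delta$. Let $J$ send the basis vector indexed by $(\zeta',\rho)$ to the function $c_{\zeta',\rho}(x)\mathbf 1_{\{|x_d|\le\ell/2\}}$. Then $|\Xi|$ and $\|J\|$ are at most $n^C$, and the three error bounds add up to (iii).

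**Step 4. Counting the low frequencies.** The elements of $\Xi$ with $|\rho|\le k$ lie in $kS_\delta$, where
$$S_\delta=\{(\zeta',\rho):|\rho|\le1,\ |\zeta'-\rho x'|\le\delta\text{ for some }x\in K'\text{ with }|x_d|\le\delta\}.$$
As $\delta\downarrow0$, these compact sets decrease to the bow-tie $S_0$, whose measure is
$$\int_{-1}^1|\rho|^{d-1}d\rho\;|K'\cap P_0|=\frac2d\,|K'\cap P_0|.$$
The frequency lattice has spacing $o(k)$, so $kS_\delta$ contains at most $(|S_\delta|+o(1))|Q|(k/2\pi)^d$ of its points. By (2.1) and (2.2),
$$|S_0|\,|Q|\Big(\frac k{2\pi}\Big)^d=\frac{\kappa^d|K'\cap P_0|}{|\Omega|}\,N.$$
By (4.2), the factor in front of $N$ is less than $|\gamma|$. Choose $\gamma_*$ strictly between the two, and then $\delta$ small. This proves (ii). ∎
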